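\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title[Superposition of expert demonstrations]{Superposition of expert demonstrations and dynamic feedback linearizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One way to learn a controller from an expert is to blend the demonstrations, instant by instant, into new solutions of the system. For a feedback linearizable system, affine combinations in linearizing coordinates do this. We ask which other systems allow it. The system is real analytic and strongly accessible, with independent inputs, and all statements are local. Each demonstration may be differentiated and passed through a finite-dimensional filter. The blend may be any smooth function of time and of the resulting features that depends nondegenerately on every demonstration; no linearity or other algebraic law is assumed. We prove that there is a number $N_0$, not explicit but depending only on the dimension of the features, such that if $N_0$ or more demonstrations can be blended, then the system is linearizable on some open set by a possibly time-varying dynamic feedback. Conversely, every such system has one filter with which any number of demonstrations can be blended. If there is a single input, or if the blended state uses only time and the demonstrated states, then two demonstrations already force static feedback linearizability on an open dense set. In particular, no filter allows two demonstrations of the ball and beam to be blended in this way.
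\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

A learner who has watched an expert perform a task several times must still act in situations that were never demonstrated. A natural strategy is to do something in between the demonstrations. The obstacle is feasibility: a curve lying between solutions of a nonlinear system is usually not a solution.

Sultangazin, Pannocchi, Fraile, and Tabuada \cite{SPFT} overcome this obstacle for feedback linearizable systems. They transform the demonstrations into solutions of a chain of integrators and take affine combinations. From $n+1$ sufficiently long, affinely independent demonstrations, where $n$ is the number of states, they obtain a stabilizing controller. To treat other systems, they pass each demonstration through an auxiliary differential equation. There the superposition is only partial: some coordinates are combined, while the rest are integrated along the new trajectory and are assumed to be input-to-state stable.

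This raises a basic question. Could a better auxiliary equation, or a nonlinear way of combining demonstrations, give a complete superposition for a much larger class of systems? We allow both to be arbitrary, subject to smoothness and a rank condition. We show that the systems for which any number of demonstrations can then be superposed are exactly those that are locally linearizable by a possibly time-varying dynamic feedback.

\subsection{Related work}

\emph{Learning from demonstrations} with stability guarantees is often done by fitting a policy under constraints \cite{Palan,East}. The method of \cite{SPFT}, which is our starting point, combines the recorded trajectories themselves. So does control based on the fundamental lemma \cite{Willems}, with its extension to feedback linearizable systems \cite{Alsalti}, and so does prediction from templates for systems immersed in linear ones \cite{DePersis}. These works derive a superposition from a linear structure that is assumed to exist. A recent result in the converse direction is \cite{Shang}, which characterizes the discrete-time systems with Koopman linear embeddings through predictors that are affine in the input. We assume no affine structure of any kind.

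\emph{Nonlinear superposition rules} are classical. The Lie--Scheffers theorem \cite{Lie,CGM} characterizes the ordinary differential equations whose general solution is a function of finitely many particular solutions and constants. For a control system, this concerns trajectories driven by the \emph{same} input. Demonstrations are driven by \emph{different} inputs, and our main result is a counterpart of that theorem for this situation. Kumei and Bluman \cite{KB} recognize linearizable differential equations by a symmetry family indexed by the solutions of a linear equation; in our problem no linear equation is given.

\emph{Static feedback linearizability} has a well-known test \cite{JR}, which we use in its dual form \cite{AMP}. Dynamic feedback adds nothing for a single input \cite{CLM}. For several inputs, dynamic feedback linearizability covers all flat systems \cite{FLMR} and amounts to the existence of a Monge parametrization; see \cite{AP,CKV}. We are not aware of an earlier characterization of this class by superposition.

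Our proofs borrow several ideas. Variational modules come from \cite{Fliess,AMP}, and expansions in nilpotent variables from Weil \cite{Weil}. The argument for two demonstrations is in the spirit of Eckmann and Hilton \cite{EH}. Letting the number of variables tend to infinity to obtain a uniform bound was suggested by \cite{ESS}. The passage from ordered differential fields to real analytic functions follows ideas of Ritt, Singer, and Tressl \cite{Ritt,Singer,Tressl}; see \cite{PPR} for the complex case.

\subsection{Contributions}

We consider real analytic, strongly accessible systems with $m$ independent inputs. Each demonstration is represented by a feature vector of dimension $\ell$, made of its state, finitely many derivatives of its input, and the state of a filter. A \emph{superposition rule} is a smooth local map from time and the current features of $N$ demonstrations to the current value of a new solution. It is \emph{regular} if varying any one demonstration can move the result in all directions. We prove the following.
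\begin{itemize}
\item There is a number $N_0(\ell)$, independent of the system and the filter, such that a regular rule for $N\ge N_0(\ell)$ demonstrations implies linearizability on some open set by a possibly time-varying dynamic feedback. The compensated system has $m\ell$ states. Conversely, such a linearization gives one filter with regular rules for all $N$ (Theorem \ref{th:main}).
\item If $m=1$, or if the new state depends only on time and the demonstrated states, a regular rule for two demonstrations implies static feedback linearizability on an open dense set (Theorem \ref{th:two}).
\item If one time-invariant filter supports, for arbitrarily large $N$, time-invariant rules that preserve a linearly controllable equilibrium and are regular there, then the feedback can be taken time-invariant, on open sets arbitrarily close to that equilibrium (Theorem \ref{th:eq}).
\end{itemize}
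The proof gives no explicit value of $N_0$. The results concern exact, pointwise superposition. They do not restrict learners that accept approximation errors or integrate an equation driven jointly by all demonstrations.

\section{Problem Statement and Preliminaries}

\subsection{Notations and basic definitions}

Smooth means $C^\infty$, and analytic means real analytic. Subscripts such as those in $f_x$ and $f_u$ denote Jacobians. For a system $\dot X=a(t,X,v)$, a \emph{jet} is a point $(t,X,v,\dot v,\dots)$. Jets carry the product topology, and each function of a jet depends on finitely many coordinates. The total derivative is:
\[
D=\frac{\partial}{\partial t}+a\cdot\frac{\partial}{\partial X}+\sum_{j\ge0}v^{(j+1)}\cdot\frac{\partial}{\partial v^{(j)}}.
\]
We write $\dd$ for the exterior derivative with $t$ held fixed. It commutes with $D$. For a product of systems with a common time, $\dd=\sum_i\dd_i$, where $\dd_i$ involves only the jet coordinates of the $i$th factor.

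For matrices $A,B$ whose entries can be differentiated by $D$, we set:
\begin{equation}\label{eq:kalman}
B_0=B,\qquad B_{j+1}=AB_j-DB_j.
\end{equation}
An \emph{ordered differential field} is an ordered field with commuting derivations. No compatibility between the order and the derivations is required.

\subsection{Problem Statement}

Throughout the paper, the system to be controlled is:
\begin{equation}\label{eq:system}
\Sigma:\quad \dot x=f(x,u),\qquad (x,u)\in\Omega\subseteq\R^n\times\R^m,
\end{equation}
where $\Omega$ is open and connected and $f$ is analytic. With $A=f_x$ and $B=f_u$ in \eqref{eq:kalman}, we assume that:
\begin{equation}\label{eq:access}
\rank B_0=m,\qquad \rank\begin{bmatrix}B_0&\cdots&B_{n-1}\end{bmatrix}=n
\end{equation}
at some jet, and hence on an open dense set of jets. This is what we mean by independent inputs and strong accessibility. The second condition holds, for example, if the linearization at an equilibrium is controllable.

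A demonstration is a smooth solution $(x,u)$ of \eqref{eq:system}. A \emph{filter} consists of an integer $r\ge0$ and a smooth, locally defined equation:
\[
\dot\xi=c(t,X),\qquad X=(x,u,\dot u,\dots,u^{(r)},\xi)\in\R^\ell,
\]
where $\xi$ may be absent. We call $X$ the \emph{feature vector}. It satisfies an equation of the form:
\begin{equation}\label{eq:feature}
\dot X=a(t,X)+bv,\qquad v=u^{(r+1)},
\end{equation}
with a constant matrix $b$.

\begin{definition}\label{def:rule}
A \emph{superposition rule} for $N$ demonstrations is a smooth map $F=(G,H)$ from an open subset of $\R\times(\R^\ell)^N$ to $\Omega$ such that:
\[
(x(t),u(t))=F(t,X^1(t),\dots,X^N(t))
\]
solves \eqref{eq:system} whenever $X^1,\dots,X^N$ solve \eqref{eq:feature} and stay in the domain of $F$. Equivalently, $DG=f\circ F$. The rule is \emph{regular at a jet} if, for every $i$, the components of:
\[
\dd_iG,\ \dd_iH,\ \dd_iDH,\ \dots,\ \dd_iD^\ell H
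\]
are linearly independent there. It is \emph{regular} if it is regular at some jet.
\end{definition}

Some nondegeneracy is needed, because $F=(x^1,u^1)$ is a rule for every system. The affine combinations of \cite{SPFT} are regular rules when all their coefficients are nonzero. Regularity also follows from two natural requirements on a learner.

We call $F_\lambda$ an \emph{interpolating family} if the filter is analytic, $F_\lambda$ is jointly analytic in its arguments and in $\lambda$ on a product of connected open sets, each $F_\lambda$ is a rule, and for each $i$ there is a $\lambda$ with $F_\lambda=(x^i,u^i)$.

\begin{lemma}\label{lem:regular}
Every interpolating family contains a regular rule. A rule that is defined near a diagonal point, is symmetric in the demonstrations, and satisfies $F(t,X,\dots,X)=(x,u)$ is regular.
\end{lemma}
\begin{proof}
In the first case, the $i$th rank condition holds when $F_\lambda=(x^i,u^i)$. By analyticity it holds on an open dense set of jets and parameters, and these $N$ sets intersect. In the second case, at a diagonal jet, $\dd_iG=\dd x^i/N$ and $\dd_iD^jH=\dd(u^i)^{(j)}/N$.
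\end{proof}

\begin{remark}
One might ask the rule to work only for demonstrations that come from a common, unknown, smooth stabilizing expert, with arbitrary initial filter states. Locally this makes no difference. Take one such expert and $N$ distinct nonequilibrium points in its basin of attraction. Near each point, add to the expert a cut-off polynomial in a coordinate that increases along the flow. This produces any small change of $u,\dots,u^{(r+1)}$ at nearby states, and a strict Lyapunov function shows that the perturbed expert still stabilizes. Hence $DG=f\circ F$ must hold on an open set of jets.
\end{remark}

We next describe the class of systems that will appear in the answer. Consider the chain of integrators $\dot w_j=w_{j+1}$, where $w_j\in\R^m$, with state $W=(w_0,\dots,w_{k-1})$ and input $w_k$.

\begin{definition}\label{def:monge}
A \emph{Monge parametrization of length $k$} is an analytic map $\Gamma=(G,H)$ from an open set of pairs $(t,W)$ to $\Omega$ such that $DG=f\circ\Gamma$ and the components of $\dd G,\dd H,\dots,\dd D^{mk}H$ are linearly independent at some jet. We say that $\Sigma$ is \emph{dynamically feedback linearizable} if it has a Monge parametrization.
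\end{definition}

This is the usual notion, taken on some open set and with time dependence allowed; compare \cite[Proposition 2.1]{CKV}. Indeed, $(x,u)=\Gamma(t,W)$ can be completed to local coordinates on the state space of the chain. In these coordinates the chain is $\Sigma$ together with a dynamic compensator, and the rank condition says that the compensator is regular. By \emph{static feedback linearizable} we mean locally equivalent to a Brunovsky form under a time-invariant change of variables $z=\Phi(x)$, $v=\psi(x,u)$.

Our problem is to determine which systems have regular superposition rules.

\subsection{Variational modules}\label{sec:modules}

To do linear algebra with smooth functions, we work at a generic jet. Given a regular rule, consider the $\Q$-algebra generated by the jet coordinates, the functions $(\partial^\beta f)\circ F$, and all partial derivatives of $F$ and of the $a(t,X^i)$. It is countable and closed under $D$ and partial differentiation. The boundary of a zero set is nowhere dense. By Baire's theorem, there is therefore a regular jet $p$ at which every element of this algebra either is nonzero or vanishes identically nearby.

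The germs at $p$ then form a domain. Its fraction field $K$ consists of smooth germs, and evaluation at $p$ embeds $K$ in $\R$. This orders $K$, and ranks over $K$ are ranks at $p$. The same construction applies to a Monge parametrization.

For $A\in K^{s\times s}$ and $B\in K^{s\times m}$, let $M(A,B)$ be the vector space over $K$ with basis the components of $\dd X,\dd v,\dd\dot v,\dots$. The relations $D\,\dd X=A\,\dd X+B\,\dd v$ and $D\,\dd v^{(j)}=\dd v^{(j+1)}$ make it a left module of rank $m$ over the ring $K[D]$ of differential operators. Recall that rank is additive over this ring, and that the modules of rank zero are the torsion modules. For $j\ge0$, define:
\begin{align*}
\cH_j&=\spn\{\dd X,\dd v,\dots,\dd v^{(j-1)}\},\\
\cH_{-j}&=\{\zeta\,\dd X:\ \zeta B_0=\dots=\zeta B_{j-1}=0\},
\end{align*}
where $\zeta$ is a row vector. For every integer $j$, we have:
\begin{equation}\label{eq:level}
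\eta\in\cH_j\iff D\eta\in\cH_{j+1}.
\end{equation}
This is clear for $j\ge0$. For $j<0$, it follows from the identities:
\[
D(\zeta\,\dd X)=(D\zeta+\zeta A)\dd X+\zeta B_0\,\dd v,\qquad
(D\zeta+\zeta A)B_i=D(\zeta B_i)+\zeta B_{i+1}.
\]
An element outside $\bigcap_j\cH_j$ has a \emph{level}, the least $j$ with $\eta\in\cH_j$, and $D$ raises the level by exactly one. The intersection is finite-dimensional and stable under $D$, so it is precisely the torsion submodule.

For a rule $F$, let $M_i=M(a_X(t,X^i),b)$. Let $M_\Sigma=M(f_x\circ F,f_u\circ F)$, with basis written $\dd x,\dd u,\dd\dot u,\dots$. Since $DG=f\circ F$, the assignments $\dd x\mapsto\dd_iG$ and $\dd u\mapsto\dd_iH$ define a $K[D]$-linear map $F_i^*:M_\Sigma\to M_i$. Similarly, a Monge parametrization gives $\Gamma^*:M_\Sigma\to M_W$, where $M_W$ is the free $K[D]$-module on the components of $\dd w_0$.

\begin{lemma}\label{lem:inj}
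For a regular rule, \eqref{eq:access} holds over $K$, the module $M_\Sigma$ is torsion-free, and each $F_i^*$ is injective with a cokernel of finite dimension over $K$. The same statements hold for a Monge parametrization and $\Gamma^*$.
\end{lemma}
\begin{proof}
Let $s=\ell$ for a rule and $s=mk$ for a parametrization; in both cases $s\ge n+m$. By regularity, the induced map to $(x,u,\dots,u^{(s)})$ is a submersion at $p$. Nonzero analytic minors therefore remain nonzero in $K$. So \eqref{eq:access} holds over $K$, and $\cH_{-n}=0$ in $M_\Sigma$.

The image of the map in question contains $m(s+1)$ independent elements of $\cH_s$, a space of dimension $s+ms$. The image of $\cH_s$ in the cokernel thus has dimension less than $s$. For each input component $v_e$, the classes of $\dd v_e,\dots,\dd v_e^{(s-1)}$ are then dependent. Applying powers of $D$ to these relations shows that the cokernel is finite-dimensional. Hence the image has rank $m$, and the kernel is torsion and therefore zero.
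\end{proof}

In particular, the independence conditions in Definitions \ref{def:rule} and \ref{def:monge} hold at $p$ for derivatives of all orders.

\section{Superposing two expert demonstrations}\label{sec:two}

Fix a regular rule with $N\ge2$. Let $K_\Sigma$ be the field generated over $\Q$ by $x,u,\dot u,\dots$ and the partial derivatives of $f$. By Lemma \ref{lem:inj} and analyticity, substitution of $F$ embeds $K_\Sigma$ in $K$. Each subspace $\cH_j\subset M_\Sigma$ has a basis with coefficients in $K_\Sigma$, so it is also a codistribution on the jets of $\Sigma$.

Variations of different demonstrations commute. The next lemma turns this into an integrability condition.

\begin{lemma}\label{lem:cross}
For $i=1,2$, let $\mathcal L_i\subset M_i$ be spanned by forms whose coefficients depend only on $t$ and the jet of the $i$th demonstration. Suppose that:
\[
(F_1^*)^{-1}\mathcal L_1=(F_2^*)^{-1}\mathcal L_2=\mathcal K.
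\]
Then $\dd\omega\in\mathcal K\wedge M_\Sigma$ for every $\omega\in\mathcal K$ with coefficients in $K_\Sigma$.
\end{lemma}
\begin{proof}
The pullback of $\omega$ is $\sum_i\alpha_i$, where $\alpha_i=F_i^*\omega$. The component of the pullback of $\dd\omega$ in $M_1\wedge M_2\cong M_1\otimes M_2$ is $\dd_2\alpha_1+\dd_1\alpha_2$. The spanning forms of $\mathcal L_1$ are annihilated by $\dd_2$, and those of $\mathcal L_2$ by $\dd_1$. So this component vanishes in $(M_1/\mathcal L_1)\otimes(M_2/\mathcal L_2)$.

Write $\dd\omega\equiv\sum_{j<k}c_{jk}\,\eta_j\wedge\eta_k$ modulo $\mathcal K\wedge M_\Sigma$, with the $\eta_j$ independent modulo $\mathcal K$. In the same quotient we obtain:
\[
\sum_{j<k}c_{jk}\left(F_1^*\eta_j\otimes F_2^*\eta_k-F_1^*\eta_k\otimes F_2^*\eta_j\right)=0.
\]
The $F_i^*\eta_j$ are independent modulo $\mathcal L_i$, so all $c_{jk}$ vanish.
\end{proof}

\begin{theorem}\label{th:two}
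Let the analytic system \eqref{eq:system} satisfy \eqref{eq:access} and have a regular superposition rule $F=(G,H)$ for some $N\ge2$, with any filter. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $m=1$;
\item $G$ depends only on $t,x^1,\dots,x^N$.
\end{enumerate}
Then $\Sigma$ is static feedback linearizable near every point of an open dense subset of $\Omega$.
\end{theorem}
\begin{proof}
We first show that every $\cH_j\subset M_\Sigma$ with $j\le0$ satisfies the Frobenius condition.

In case (a), $\cH_{1-n}$ is spanned by one form $\omega$ with coefficients in $K_\Sigma$. By \eqref{eq:level} and a dimension count, $\omega,\dots,D^k\omega$ is a basis of $\cH_{1-n+k}$. By Lemma \ref{lem:inj}, $F_i^*\omega$ is not torsion, so it has a level $j_i$ in $M_i$. Let $\mathcal L_i=\cH_{j_i}\subset M_i$. The equations defining this subspace involve only $t$ and the $i$th demonstration. Since $F_i^*D^k\omega$ has level $j_i+k$, the preimage of $\mathcal L_i$ is $K\omega$. Lemma \ref{lem:cross} gives $\dd\omega=\omega\wedge\eta$ for some $\eta$. Applying powers of $D$ gives the Frobenius condition for every $\cH_j$.

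In case (b), let $M_i^0\subset M_i$ be the submodule generated by $\dd x^i$ and $\dd u^i$. It is the variational module of $\Sigma$ along the $i$th demonstration. We have:
\[
(f_u\circ F)\,\dd_iH=\dd_iDG-(f_x\circ F)\,\dd_iG.
\]
The components of the right side lie in $\spn\{\dd x^i,\dd u^i\}$, and $f_u\circ F$ has rank $m$. By regularity, $\dd_iG$ is therefore a basis of $\spn\{\dd x^i\}$, and $(\dd_iG,\dd_iH)$ is a basis of $\spn\{\dd x^i,\dd u^i\}$. So $F_i^*$ is an isomorphism onto $M_i^0$ that preserves $\cH_0$. By \eqref{eq:level}, it preserves every $\cH_j$ with $j\le0$. Lemma \ref{lem:cross} applies with $\mathcal L_i=\cH_j\subset M_i^0$.

The Frobenius conditions are identities in $K_\Sigma$, so they hold near every jet of $\Sigma$ in an open dense set. There, each $\cH_j$ with $j\le0$ is spanned by differentials of functions. These are functions of $x$ alone, since $\cH_j\subset\spn\{\dd x\}$.

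Choose such functions for the lowest nonzero $\cH_j$. To pass from $\cH_j$ to $\cH_{j+1}$, append the total derivatives of the chosen functions of level $j$, which are independent modulo $\cH_j$ by \eqref{eq:level}, and complete the list. On reaching $\cH_0$, we have state coordinates arranged in $\dim(\cH_0/\cH_{-1})=m$ chains. By \eqref{eq:level}, the derivatives of their last members have an invertible Jacobian in $u$. Taking them as new inputs gives a Brunovsky form.
\end{proof}

\section{Superposing many expert demonstrations}\label{sec:many}

With several inputs and a general filter, the preimages in Lemma \ref{lem:cross} need not agree, and the conclusion of Theorem \ref{th:two} can fail (see Section \ref{sec:ex}). We now treat this general case.

\subsection{Constructing rules from a linearization}

\begin{proposition}\label{prop:suff}
If $\Sigma$ is dynamically feedback linearizable, then one analytic filter supports an interpolating family for every $N$.
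\end{proposition}
\begin{proof}
Let $\Gamma=(G,H)$ be a parametrization of length $k$. By Lemma \ref{lem:inj}, there is a finite list $\xi$ of components of $w_0,w_1,\dots$ such that $\dd\xi,\dd G,\dd H,\dd DH,\dots$ is a basis of $M_W$. Choose $r$ so large that $\dd W$ and $\dd D\xi$ lie in the span of $\dd\widehat X$, where $\widehat X=(G,H,\dots,D^rH,\xi)$. The map $(t,\widehat X,D^{r+1}H)$ is a submersion at $p$. Hence, near $p$, there are analytic maps $Z$ and $c$ with:
\[
W=Z(t,\widehat X),\qquad D\xi=c(t,\widehat X).
\]

Take $c$ as the filter. The identities $\Gamma(t,Z(t,X))=(x,u)$ and $DZ_j=Z_{j+1}$, $j\le k-2$, hold after composition with this submersion. They therefore hold on an open set of $(t,X,v)$ and, being affine in $v$, for all $v$. Thus $Z$ maps solutions of \eqref{eq:feature} to solutions of the chain. Define:
\[
F_\lambda(t,X^1,\dots,X^N)=\Gamma\Big(t,\sum_{i=1}^N\lambda_iZ(t,X^i)\Big),\qquad\sum_{i=1}^N\lambda_i=1.
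\]
For $(t,X^i)$ in a small box and $\lambda$ in a small connected neighborhood of the standard simplex, this is an interpolating family.
\end{proof}

\subsection{Infinitesimal variations of the demonstrations}

The converse rests on the following idea. The variational equation along a demonstration is linear, so it has solutions parametrized by free functions. Multiplied by a variable $\eps_i$ with $\eps_i^2=0$, such a variation gives an exact solution of the nonlinear equation. Applying the rule yields a Monge parametrization whose dependence on the free functions is nilpotent. However, $(\eps_1+\dots+\eps_N)^k\ne0$ for $k\le N$, and we shall show that the nilpotency disappears as $N\to\infty$.

We first write the conditions for a parametrization of length $\ell$ without reference to a particular $f$. Let $W=(w_0,\dots,w_{\ell-1})$. Let $\cR$ be the polynomial ring over $\Q$ in $t$, $W$, symbols for all partial derivatives of $\Gamma=(\Gamma^x,\Gamma^u)$ with respect to $(t,W)$, and vector symbols $\varphi_\beta$, $\beta\in\mathbb N_0^{n+m}$, that stand for $(\partial^\beta f)\circ\Gamma$. The partial derivatives with respect to $(t,W)$ act on $\cR$ as commuting derivations, with:
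\begin{equation}\label{eq:chain}
\partial\varphi_\beta=\sum_{j=1}^{n+m}\varphi_{\beta+e_j}\,\partial\Gamma_j.
\end{equation}
Set $\mathcal D=\partial_t+\sum_{j\ge0}w_{j+1}\cdot\partial_{w_j}$. The equation $\mathcal D\Gamma^x=\varphi_0$ reads:
\begin{equation}\label{eq:pde}
\frac{\partial\Gamma^x}{\partial w_{\ell-1}}=0,\qquad
\frac{\partial\Gamma^x}{\partial t}+\sum_{j=0}^{\ell-2}\frac{\partial\Gamma^x}{\partial w_j}\,w_{j+1}=\varphi_0.
\end{equation}
Let $J$ be the Jacobian of $(\Gamma^x,\Gamma^u,\mathcal D\Gamma^u,\dots,\mathcal D^{m\ell}\Gamma^u)$ with respect to $w_0,\dots,w_{\ell+m\ell-1}$, evaluated at $w_j=0$ for $j\ge\ell$. Its entries lie in $\cR$. An analytic solution of \eqref{eq:pde} for which $J$ has full row rank at a point is a Monge parametrization of length $\ell$.

Given a regular rule and its field $K$, put:
\[
\mathcal N_N=K[W][\eps_1,\dots,\eps_N]/(\eps_1^2,\dots,\eps_N^2).
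\]
Here $\partial_t$ acts as $D$ on $K$ and annihilates $W$, the derivatives with respect to $W$ annihilate $K$, and the $\eps_i$ are constants.

\begin{lemma}\label{lem:nil}
A regular rule for $N$ demonstrations gives a differential homomorphism $\rho_N:\cR\to\mathcal N_N$ under which \eqref{eq:pde} holds and:
\begin{equation}\label{eq:J}
\rho_N(J)=\sum_{i=1}^N\eps_iC_i+\text{terms of higher degree in }\eps,
\end{equation}
where every $C_i$ is a matrix over $K$ of full row rank.
\end{lemma}
\begin{proof}
Fix $i$, and let $\nabla P=a_X(t,X^i)P-DP$ for $P\in K^\ell$. Let $b_e$ be the $e$th column of $b$. The vectors $b_e,\nabla b_e,\dots,\nabla^\ell b_e$ are dependent. For $q\in K$, the vector $\nabla^j(qb_e)$ equals $q\nabla^jb_e$ plus a combination of lower iterates. The dependence can thus be written as $\sum_{j=0}^\ell\nabla^j(q_jb_e)=0$, with the $q_j$ not all zero.

Set $P_\ell=0$ and $P_{j-1}=\nabla P_j+q_jb_e$, so that $P_{-1}=0$. Then $\sum_{j<\ell}P_jw_{j,e}$ solves the variational equation when the $e$th input is $\sum_{j\le\ell}q_jw_{j,e}$ and the other inputs vanish. Summing over $e$ gives $Y_i$, linear in $W$, and $V_i$, linear in $(W,w_\ell)$, with:
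\begin{equation}\label{eq:var}
\mathcal DY_i=a_X(t,X^i)Y_i+bV_i.
\end{equation}
Identifying linear forms in $w_0,w_1,\dots$ with elements of $M_W$, we obtain a module map $\theta_i:M_i\to M_W$ that sends $(\dd X^i,\dd v^i)$ to $(Y_i,V_i)$. The operator defining $V_i$ is diagonal with nonzero entries, so the image of $\theta_i$ has rank $m$ and its kernel is torsion. By Lemma \ref{lem:inj}, $\theta_iF_i^*$ is injective.

For a function $\psi(t,X^1,\dots,X^N)$ whose derivatives lie in $K$, let $T\psi\in\mathcal N_N$ be its Taylor expansion under the substitution $X^i\mapsto X^i+\eps_iY_i$. The expansion is finite. The map $T$ is a ring homomorphism, and each of our derivations satisfies the chain rule:
\[
\partial(T\psi)=T(\psi_t)\,\partial t+\sum_iT(\psi_{X^i})\,\partial(X^i+\eps_iY_i).
\]
Hence $t\mapsto t$, $W\mapsto W$, $\Gamma\mapsto TF$, and $\varphi_\beta\mapsto T((\partial^\beta f)\circ F)$ define a differential homomorphism $\rho_N$.

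Since the $v^i$ are arbitrary, $DG=f\circ F$ means that $G_{X^i}b=0$ and $G_t+\sum_iG_{X^i}a(t,X^i)=f\circ F$. By \eqref{eq:var}, we have:
\[
\mathcal D(X^i+\eps_iY_i)=T(a(t,X^i))+b(v^i+\eps_iV_i).
\]
The chain rule now gives $\mathcal D(TG)=T(f\circ F)$, which is \eqref{eq:pde}.

Finally, the part of $TF$ of degree zero in $\eps$ does not involve $W$, and the coefficient of $\eps_i$ is $F_{X^i}Y_i$. This gives \eqref{eq:J}, where the rows of $C_i$ represent the images of $\dd x,\dd u,\dots,\dd u^{(m\ell)}$ under the injective map $\theta_iF_i^*$.
\end{proof}

\subsection{Removing the nilpotent variables}

We order $K[W]$ by the sign of the lexicographically leading coefficient. For $S\subseteq\{1,\dots,N\}$, we write $g_S\in K[W]$ for the coefficient of $\prod_{i\in S}\eps_i$ in $g\in\mathcal N_N$. In the next lemma, the ordered field $K$ may depend on $N$.

\begin{lemma}\label{lem:ramsey}
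Let $\cR$ be any countable differential $\Q$-algebra, with differential homomorphisms $\rho_N:\cR\to\mathcal N_N$ for infinitely many $N$. After passing to a subsequence, there are sets $I_N\subseteq\{1,\dots,N\}$ with $|I_N|\to\infty$, an ordered differential field $L$, and a differential homomorphism $\iota:\cR\to L$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $g\in\cR$ and $k\ge0$, there is $\sigma_k(g)\in\{-1,0,1\}$ such that $\sign\rho_N(g)_S=\sigma_k(g)$ for all large $N$ and all $k$-element sets $S\subseteq I_N$.
\item The sign of $\iota(g)$ is the first nonzero term of $\sigma_0(g),\sigma_1(g),\dots$, and is zero if there is none.
\item If a matrix $J$ over $\cR$ satisfies \eqref{eq:J} for each $N$, with all $C_i$ of full row rank, then $\iota(J)$ has full row rank.
\end{enumerate}
\end{lemma}
\begin{proof}
Enumerate the pairs $(g,k)$. Each pair colors the $k$-element subsets of $\{1,\dots,N\}$ by three signs. By the finite Ramsey theorem, when $N$ is large enough there is a set of $j$ indices on which each of the first $j$ colorings is constant. Letting $j\to\infty$ and taking a diagonal subsequence gives (i).

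Let $\sigma(g)$ be the sign described in (ii). Clearly $\sigma(1)=1$ and $\sigma(-g)=-\sigma(g)$. Also, $\sigma(g+h)=\sigma(g)$ if $\sigma(h)$ is zero or equal to $\sigma(g)$. For products, we use:
\[
\rho_N(gh)_S=\sum_{S'\subseteq S}\rho_N(g)_{S'}\,\rho_N(h)_{S\setminus S'}.
\]
If $\sigma(g)=0$ or $\sigma(h)=0$, this gives $\sigma(gh)=0$. Otherwise, let $j$ and $k$ be the first indices with $\sigma_j(g)\ne0$ and $\sigma_k(h)\ne0$, and take $S\subseteq I_N$ with $N$ large. The sum vanishes for $|S|<j+k$. For $|S|=j+k$, its nonzero terms are exactly those with $|S'|=j$, and they all have the same sign. Thus $\sigma(gh)=\sigma(g)\sigma(h)$.

It follows that $\mathfrak p=\sigma^{-1}(0)$ is a prime ideal and that $\sigma$ orders $\cR/\mathfrak p$. The derivations act on each coefficient separately, so they preserve $\mathfrak p$. Let $L$ be the fraction field of $\cR/\mathfrak p$. This proves (ii).

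For (iii), let $J$ have size $\mu\times\nu$, and suppose that all its $\mu\times\mu$ minors lie in $\mathfrak p$. For such a minor $\Delta$ and $|S|=\mu$, the coefficient $\rho_N(\Delta)_S$ is the value at $(C_i)_{i\in S}$ of a symmetric $\mu$-linear form, whose value at $(C,\dots,C)$ is $\mu!$ times the corresponding minor of $C$. For large $N$, these forms vanish for all $\mu$-element sets $S\subseteq I_N$.

Choose disjoint sets $S_1,\dots,S_\mu\subseteq I_N$ successively, so that $(C_i)_{i\in S_j}$ is a basis for the span of those $C_i$, $i\in I_N$, whose indices were not chosen earlier. Each set has at most $\mu\nu$ elements. If $|I_N|>\mu^2\nu$, some index $i$ is left over, and $C_i$ lies in all $\mu$ spans. By multilinearity, all $\mu\times\mu$ minors of $C_i$ vanish, a contradiction.
\end{proof}

\subsection{From ordered fields to analytic solutions}

We recall two classical facts about differential polynomials in finitely many unknowns. Derivatives are ranked by total order, then lexicographically by multi-index, and then by the index of the unknown. The \emph{leader} of a polynomial is its highest derivative. Its \emph{initial} and \emph{separant} are its leading coefficient and its partial derivative with respect to the leader.

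\begin{enumerate}[label=($F_{\arabic*}$)]
\item A prime differential ideal $\mathfrak q$ over a differential field of characteristic zero has a finite autoreduced characteristic set $\mathcal A\subset\mathfrak q$. The product $h$ of its initials and separants is not in $\mathfrak q$. For each $P\in\mathfrak q$, some $h^eP$ is a polynomial combination of derivatives of members of $\mathcal A$. Moreover, $\mathcal A$ is \emph{coherent}: if derivatives $\theta A$ and $\theta'A'$ of distinct members have as leader the least common derivative $z$ of their leaders, then some $h^e(S_{A'}\theta A-S_A\theta'A')$ is a combination of derivatives of members with leaders below $z$. Here $S_A$ is the separant of $A$. See \cite{Rosenfeld} and \cite[Chs.~III--IV]{Kolchin}.
\item Suppose that an autoreduced set $\mathcal A$ and its coherence identities have coefficients that are real analytic at $y_0$. Suppose that the algebraic system $\mathcal A=0$, $h\ne0$ has a real solution at $y_0$. Then the differential system $\mathcal A=0$ has a real analytic solution near $y_0$ with $h\ne0$.
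\end{enumerate}
The second fact is Riquier's existence theorem \cite[Ch.~VIII]{Ritt}; see also \cite{Lemaire}. Solving for the leaders by the implicit function theorem gives an orthonomic system, which is passive by coherence. Its initial data can be taken to be real polynomials that match the algebraic solution.

We also use Tarski's theorem: solvability of finitely many polynomial equations and inequalities in a real closed field is decided by the signs of finitely many integer polynomials in the coefficients, in the same way for all such fields.

\begin{lemma}\label{lem:transfer}
Let $\cR_0$ be a $\Q$-algebra with $s$ commuting derivations, and let $\iota:\cR_0\to L$ be a differential homomorphism to an ordered differential field. Suppose that a finite system of differential polynomial equations and inequations over $\cR_0$ has a solution in $L$. Then there is a finite set $\mathcal C\subset\cR_0$ with the following property.

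Let $g\mapsto g^*$ be a differential homomorphism from $\cR_0$ to the analytic germs at $y_0\in\R^s$ such that, for all $g\in\mathcal C$:
\begin{equation}\label{eq:signs}
\sign g^*(y_0)=\sign\iota(g),\qquad\text{and}\qquad g^*\equiv0\ \text{ if }\ \iota(g)=0.
\end{equation}
Then the system with coefficients $g^*$ has a real analytic solution near $y_0$.
\end{lemma}
\begin{proof}
Replace each inequation $Q\ne0$ by $zQ=1$, with a new unknown $z$. Over the fraction field of $\iota(\cR_0)$, the differential polynomials vanishing on the solution form a prime differential ideal. Let $\mathcal A$ be its characteristic set, scaled to have coefficients in $\iota(\cR_0)$. Lift its nonzero coefficients to $\cR_0$, and put the lifts in $\mathcal C$.

By $(F_1)$, finitely many identities express that $\mathcal A$ is coherent and that $\mathcal A=0$, $h\ne0$ implies the given equations. Clear their denominators and lift them to $\cR_0$. The lifted identities hold up to errors whose coefficients lie in $\ker\iota$. Add these coefficients and the lifted denominators to $\mathcal C$. Under \eqref{eq:signs}, the errors vanish and the denominators are invertible germs, so all the identities hold for $\mathcal A^*$.

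The algebraic system $\mathcal A=0$, $h\ne0$ has a solution in the real closure of $L$. Add to $\mathcal C$ the polynomials in the lifted coefficients given by Tarski's theorem. Under \eqref{eq:signs}, the system $\mathcal A^*=0$, $h^*\ne0$ then has a real algebraic solution at $y_0$, and $(F_2)$ applies.
\end{proof}

\subsection{Characterizing the systems that admit superposition}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every $\ell$ there is an integer $N_0(\ell)$ with the following property. If an analytic system \eqref{eq:system} satisfying \eqref{eq:access} has a regular superposition rule for some $N\ge N_0(\ell)$, with features of dimension $\ell$, then it has a Monge parametrization of length $\ell$.

Consequently, the following are equivalent for such a system:
\begin{enumerate}[label=(\roman*)]
\item it is dynamically feedback linearizable, on some open set and with time dependence allowed;
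\item one filter supports an interpolating family for every $N$;
\item one filter supports a regular rule for every $N$;
\item some filter, with features of dimension $\ell$, supports a regular rule for some $N\ge N_0(\ell)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:suff} and Lemma \ref{lem:regular} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is immediate. It remains to prove the first assertion.

Suppose that it fails for some $\ell$. For infinitely many $N$, there is then a system $\Sigma_N$, with right side $f_N$ on $\Omega_N$, that has a regular rule $F_N$ for $N$ demonstrations but no parametrization of length $\ell$. Since $n+m\le\ell$, we may assume that $n$ and $m$ are fixed. Lemmas \ref{lem:nil} and \ref{lem:ramsey} give $\iota:\cR\to L$ such that \eqref{eq:pde} holds in $L$ and some minor $\Delta$ of $J$, using all its rows, is nonzero in $L$.

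We next make $(x,u)$ independent variables, so that $f_N$ enters only as a coefficient. The first $n+m$ rows of $J$ show that $\partial\Gamma/\partial W$ has full row rank in $L$. Split $W=(W',W'')$ so that $\partial\Gamma/\partial W'$ is invertible in $L$. Write $q=\Gamma$ and $y=(t,q,W'')$. The Jacobian of $y$ with respect to $(t,W)$ is invertible, so there are unique $L$-linear combinations $\partial/\partial y_j$ of the original derivations that are dual to $y$. They commute, because their commutators are again such combinations and annihilate $y$.

Let $\cR_0=\Q[t,q,W'',\varphi_\beta:\beta\in\mathbb N_0^{n+m}]\subset\cR$. Give it the partial derivatives with respect to $y$, where $\partial\varphi_\beta/\partial q_j=\varphi_{\beta+e_j}$ and $\varphi_\beta$ is independent of $t$ and $W''$. By \eqref{eq:chain}, $\iota:\cR_0\to L$ is a differential homomorphism for the new derivations.

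Regard $\Psi=W'$ as an unknown function of $y$. The inverse function formulas express each derivative of $\Gamma$ as a differential polynomial in $\Psi$ divided by a power of $\det(\partial\Psi/\partial q)$. These formulas hold in $L$ as well as for analytic functions. After clearing denominators, \eqref{eq:pde}, $\Delta\ne0$, and $\det(\partial\Psi/\partial q)\ne0$ become a finite system over $\cR_0$ that has a solution in $L$. Let $\mathcal C$ be the set given by Lemma \ref{lem:transfer}.

For $g\in\cR_0$, let $g^{[N]}$ be obtained by substituting $\partial^\beta f_N(q)$ for $\varphi_\beta$. This is a polynomial in $W''$ with coefficients analytic on the connected set $\R\times\Omega_N$, and $g\mapsto g^{[N]}$ is a differential homomorphism. By the construction of $\rho_N$, we have:
\[
\rho_N(g)=T\big(g^{[N]}(t,F_N,W'')\big),\qquad
\rho_N(g)_\emptyset=g^{[N]}(t,F_N,W''),
\]
where $T$ acts on the coefficients. The map $(t,F_N)$ is a submersion at the chosen jet $p_N$. So $\rho_N(g)_\emptyset=0$ implies $g^{[N]}\equiv0$, and then $\rho_N(g)=0$. It follows that $\sign\iota(g)=\sigma_0(g)$. It also follows that $g^{[N]}\equiv0$ for all large $N$ if $\iota(g)=0$.

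Take $N$ so large that $\sign\rho_N(g)_\emptyset=\sigma_0(g)$ for all $g\in\mathcal C$. Choose a real vector $W_0''$ with positive entries at which each nonzero polynomial $\rho_N(g)_\emptyset$, with its coefficients evaluated at $p_N$, has the sign of its leading coefficient. This is possible by taking each entry sufficiently large compared with the later ones. Then \eqref{eq:signs} holds for $g^*=g^{[N]}$ at:
\[
y_0=\big(t(p_N),F_N(p_N),W_0''\big).
\]
Lemma \ref{lem:transfer} gives an analytic solution $\Psi$ near $y_0$. Solving $W'=\Psi(t,q,W'')$ for $q$ gives a Monge parametrization of $\Sigma_N$ of length $\ell$, a contradiction.
\end{proof}

\begin{remark}
The threshold does not depend on $\Omega$. We may therefore restrict $\Sigma$ to any small ball around the value of $F$ at a regular jet. Thus, for $N\ge N_0(\ell)$, parametrizations exist arbitrarily close to every such value. Note also that the parametrization is analytic even when the rule and the filter are only smooth.
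\end{remark}

\begin{remark}
Theorem \ref{th:main} does not exclude a multi-input system that is not dynamically feedback linearizable but has a regular rule for a few demonstrations, for instance $n+1$. We do not know whether such a system exists. The theorem shows that its features would have to grow without bound as more demonstrations are superposed. We also make no claim that the linearizing feedback is endogenous, so (i) should not be read as flatness.
\end{remark}

\section{Time-invariant superposition at an equilibrium}

The rules used for stabilization in \cite{SPFT} are time-invariant and preserve the equilibrium. For rules of this kind, time can be removed from the conclusion. Here we assume that $N$ can be arbitrarily large.

\begin{theorem}\label{th:eq}
Suppose that the analytic system \eqref{eq:system} satisfies \eqref{eq:access} and $f(0,0)=0$, and that its linearization at the origin is controllable. Fix a time-invariant filter with $c(0)=0$ and features of dimension $\ell$. Suppose that, for infinitely many $N$, it supports a time-invariant rule that satisfies $F(0)=0$ and is regular at the zero jet. Then every neighborhood of the origin contains the image of a time-invariant Monge parametrization of length $\ell$.
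\end{theorem}
\begin{proof}
We omit $t$ and evaluate all coefficients at the zero jet, so that $K=\R$ with the zero derivation. The module $M_\Sigma$ is torsion-free by controllability. The dimension count in Lemma \ref{lem:inj} and the proof of Lemma \ref{lem:nil} then apply unchanged, with $T$ the Taylor expansion at the origin.

Let $k_0\subset\R$ be the countable field generated by the Taylor coefficients of $f$ at the origin. Adjoin $k_0$ as constants to $\cR$ and $\cR_0$. Also adjoin to $\cR$ a vector $\Theta$ of differential indeterminates, and let $\rho_N(\Theta)$ be the part of $TF$ of degree one in $\eps$. By Lemma \ref{lem:ramsey}, both $J$ and $\partial\Theta/\partial W$ have full row rank in $L$.

Choose $W'$ so that $\det(\partial\Theta/\partial W')$ is nonzero in $L$. Its image under $\rho_N$ is homogeneous of degree $n+m$ in $\eps$, and differs from that of $\det(\partial\Gamma/\partial W')$ by terms of higher degree. The latter determinant is therefore also nonzero in $L$. We can thus change variables and obtain a finite set $\mathcal C\subset\cR_0$ as in the proof of Theorem \ref{th:main}. By the Jacobian criterion, the components of $\iota(\Theta)$ and $\iota(W'')$ are algebraically independent over $k_0$.

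For $g\in\mathcal C$, let $g^*(q,W'')$ be obtained by substituting $\partial^\beta f(q)$ for $\varphi_\beta$. If $g^*\equiv0$, then $\iota(g)=0$. Otherwise, let $g_k\in k_0[q,W'']$ be the first nonzero homogeneous term, of degree $k$, in its Taylor expansion in $q$. Then $\rho_N(g_k(\Theta,W''))$ is homogeneous of degree $k$ in $\eps$ and differs from $\rho_N(g)$ by terms of higher degree. By algebraic independence and Lemma \ref{lem:ramsey}(ii):
\[
\sign\iota(g)=\sign g_k(\iota(\Theta),\iota(W''))\ne0.
\]
The order of $L$ restricts to the usual order on $k_0$. By Tarski's theorem, there is a real point $(q_0,W_0'')$ at which these finitely many polynomials $g_k$ have the same signs as in $L$. Hence \eqref{eq:signs} holds at $y_0=(\tau q_0,W_0'')$ for all small $\tau>0$. Lemma \ref{lem:transfer} gives a time-invariant parametrization with values near $\tau q_0$.
\end{proof}

\begin{remark}
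The images of these parametrizations approach the equilibrium. We do not claim that one of them contains it.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Ball and beam}

The example used in \cite{SPFT} to go beyond feedback linearizable systems is:
\[
\dot x_1=x_2,\qquad \dot x_2=\bar b\,(x_1x_4^2-\bar g\sin x_3),\qquad \dot x_3=x_4,\qquad \dot x_4=u,
\]
where $\bar b,\bar g>0$. Its linearization at the origin is controllable, so \eqref{eq:access} holds. With $f_0$ the drift and $g=\partial_{x_4}$, we have:
\[
[g,f_0]=2\bar bx_1x_4\,\partial_{x_2}+\partial_{x_3},\qquad [g,[g,f_0]]=2\bar bx_1\,\partial_{x_2}.
\]
The distribution spanned by $g$ and $[g,f_0]$ is not involutive on any open set, so the system is nowhere static feedback linearizable \cite{JR}. By Theorem \ref{th:two}(a), it has no regular rule for any $N\ge2$, whatever the filter. By Lemma \ref{lem:regular}, it has no interpolating family for $N\ge2$ either. The partial superposition of \cite{SPFT} therefore cannot be made complete by any other finite-dimensional filtering of the individual demonstrations.

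\subsection{Two systems with two inputs}

The unicycle $\dot x_1=u_1\cos x_3$, $\dot x_2=u_1\sin x_3$, $\dot x_3=u_2$ has a noninvolutive input distribution. By Theorem \ref{th:two}(b), no regular rule for $N\ge2$ computes the new state from time and the demonstrated states alone. However, $w_0=(x_1,x_2)$ gives a Monge parametrization where $u_1\ne0$, so richer features allow any number of demonstrations to be superposed. This shows that Theorem \ref{th:two} fails if both (a) and (b) are dropped.

Finally, consider:
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1+u_1^2+u_2^2.
\]
Its linearization at the origin is controllable, so smooth locally stabilizing experts exist. It has no Monge parametrization, by the argument of Rouchon and Sluis \cite{Rouchon,Sluis}. Indeed, let $w_j$ be the highest derivative on which $G$ depends. At a generic point, varying $w_{j+1}$ leaves $G$ fixed and moves $DG$ along a line segment. But the admissible velocities at a fixed state form an elliptic paraboloid, which contains no segment. By Theorem \ref{th:main}, no filter with features of dimension $\ell$ supports a regular rule for $N_0(\ell)$ or more demonstrations of this system.

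\begin{thebibliography}{99}

\bibitem{SPFT} A. Sultangazin, L. Pannocchi, L. Fraile, and P. Tabuada, ``Learning to control from expert demonstrations,'' arXiv:2203.05012, 2022.

\bibitem{Palan} M. Palan, S. Barratt, A. McCauley, D. Sadigh, V. Sindhwani, and S. Boyd, ``Fitting a linear control policy to demonstrations with a Kalman constraint,'' in \emph{Learning for Dynamics and Control}, 2020.

\bibitem{East} S. East, ``Imitation learning of stabilizing policies for nonlinear systems,'' arXiv:2109.10854, 2021.

\bibitem{Willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Systems Control Lett.}, vol. 54, 2005.

\bibitem{Alsalti} M. Alsalti, V. G. Lopez, J. Berberich, F. Allg\"ower, and M. A. M\"uller, ``Data-based control of feedback linearizable systems,'' \emph{IEEE Trans. Automat. Control}, vol. 68, 2023.

\bibitem{DePersis} C. De Persis and P. Tesi, ``Machines that predict trajectories from templates,'' arXiv:2607.11551, 2026.

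\bibitem{Shang} X. Shang, M. Haseli, J. Cort\'es, and Y. Zheng, ``On the existence of Koopman linear embeddings for controlled nonlinear systems,'' arXiv:2602.14537, 2026.

\bibitem{Lie} S. Lie and G. Scheffers, \emph{Vorlesungen \"uber continuierliche Gruppen}. Teubner, 1893.

\bibitem{CGM} J. F. Cari\~nena, J. Grabowski, and G. Marmo, ``Superposition rules, Lie theorem, and partial differential equations,'' \emph{Rep. Math. Phys.}, vol. 60, 2007.

\bibitem{KB} S. Kumei and G. W. Bluman, ``When nonlinear differential equations are equivalent to linear differential equations,'' \emph{SIAM J. Appl. Math.}, vol. 42, 1982.

\bibitem{JR} B. Jakubczyk and W. Respondek, ``On linearization of control systems,'' \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, vol. 28, 1980.

\bibitem{AMP} E. Aranda-Bricaire, C. H. Moog, and J.-B. Pomet, ``A linear algebraic framework for dynamic feedback linearization,'' \emph{IEEE Trans. Automat. Control}, vol. 40, 1995.

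\bibitem{CLM} B. Charlet, J. L\'evine, and R. Marino, ``On dynamic feedback linearization,'' \emph{Systems Control Lett.}, vol. 13, 1989.

\bibitem{FLMR} M. Fliess, J. L\'evine, P. Martin, and P. Rouchon, ``Flatness and defect of non-linear systems: introductory theory and examples,'' \emph{Internat. J. Control}, vol. 61, 1995.

\bibitem{AP} D. Avanessoff and J.-B. Pomet, ``Flatness and Monge parameterization of two-input systems, control-affine with 4 states or general with 3 states,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 13, 2007.

\bibitem{CKV} J. N. Clelland, T. J. Klotz, and P. J. Vassiliou, ``Dynamic feedback linearization of control systems with symmetry,'' arXiv:2103.05078, 2021.

\bibitem{Fliess} M. Fliess, ``Some basic structural properties of generalized linear systems,'' \emph{Systems Control Lett.}, vol. 15, 1990.

\bibitem{Weil} A. Weil, ``Th\'eorie des points proches sur les vari\'et\'es diff\'erentiables,'' in \emph{G\'eom\'etrie diff\'erentielle}, CNRS, 1953.

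\bibitem{EH} B. Eckmann and P. J. Hilton, ``Group-like structures in general categories I,'' \emph{Math. Ann.}, vol. 145, 1962.

\bibitem{ESS} D. Erman, S. V. Sam, and A. Snowden, ``Big polynomial rings and Stillman's conjecture,'' \emph{Invent. Math.}, vol. 218, 2019.

\bibitem{Ritt} J. F. Ritt, \emph{Differential Algebra}. American Mathematical Society, 1950.

\bibitem{Singer} M. F. Singer, ``The model theory of ordered differential fields,'' \emph{J. Symbolic Logic}, vol. 43, 1978.

\bibitem{Tressl} M. Tressl, ``The uniform companion for large differential fields of characteristic 0,'' \emph{Trans. Amer. Math. Soc.}, vol. 357, 2005.

\bibitem{PPR} D. Pavlov, G. Pogudin, and Yu. P. Razmyslov, ``From algebra to analysis: new proofs of theorems by Ritt and Seidenberg,'' arXiv:2107.03012, 2021.

\bibitem{Rosenfeld} A. Rosenfeld, ``Specializations in differential algebra,'' \emph{Trans. Amer. Math. Soc.}, vol. 90, 1959.

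\bibitem{Kolchin} E. R. Kolchin, \emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.

\bibitem{Lemaire} F. Lemaire, ``Contribution \`a l'algorithmique en alg\`ebre diff\'erentielle,'' Ph.D. thesis, Universit\'e Lille 1, 2002.

\bibitem{Rouchon} P. Rouchon, ``Necessary condition and genericity of dynamic feedback linearization,'' \emph{J. Math. Systems Estim. Control}, vol. 4, 1994.

\bibitem{Sluis} W. M. Sluis, ``A necessary condition for dynamic feedback linearization,'' \emph{Systems Control Lett.}, vol. 21, 1993.

\end{thebibliography}

\end{document}
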